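# On Characterizing do-Shapley Values on a Given Causal Graph without Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

The *do*-Shapley values divide a causal effect among its causes. Jung et al. (2022) characterized them by four axioms, imposed across models with different causal graphs. An analyst, however, works with one graph, on which most of those models may be impossible. In this paper, we fix the graph and remove the symmetry axiom. First, we give a necessary and sufficient graphical criterion for the other three axioms to characterize the *do*-Shapley, under an in-degree condition near the target. For a target with at least four parents, the criterion is that the target has at least five ancestors and that no feature reaches it only through two unavoidable intermediate features. Next, we show that on graphs meeting the in-degree condition, apart from explicit exceptions, every alternative measure is the *do*-Shapley followed by transfers among such intermediate features. Finally, we show that all sufficiently small transfers occur.

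## 1. Introduction

An axiomatic characterization answers the question "*why should an effect be divided among its causes in this way and no other?*" For interventional effects, Jung et al. (2022, Thm. 1) give the following answer: perfect assignment, causal irrelevance, causal symmetry and causal approximation single out the *do*-Shapley.

Their proof tests a measure on one canonical model for each set $T$ of features. In that model, an intervention has an effect exactly when it includes all of $T$. Such models need not fit the graph under study. On $V_1\to V_2\to Y$, there is none for $T=\{1\}$, because fixing $V_2$ has the same effect as fixing both features. Moreover, once the graph is known, symmetry is open to dispute, and Frye et al. (2020) abandon it to favor upstream causes. We therefore ask what the other three axioms imply on a given graph.

**Example 1.** *The quality $Y$ of a product is directly affected by four stations. A supplier affects a warehouse, which affects the first station. A manager wants contributions that sum to the total effect, vanish for irrelevant features, and approximate the effects of partial interventions. The manager may choose any positive weight for each intervention in this approximation.*

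In Example 1, the manager can move credit between the warehouse and the first station, in proportion to the supplier's credit. Our results show that no other departure from the *do*-Shapley is possible. If the supplier also delivers directly to the first station, even this freedom disappears. Our contributions are the following.

1. [Sec. 3] We characterize the *do*-Shapley using only the models of one graph and only three of the four axioms. Among *wide* graphs (Def. 2), we determine exactly those on which this characterization holds.
2. [Sec. 3] On wide graphs other than *funnels* (Def. 3), we find the form of every measure satisfying the three axioms, and the dimension of the set of such measures.
3. [Sec. 4] We prove local identities for least-squares measures that hold on every graph. They determine the measure even when the weights remain undetermined.

All proofs are in the appendix.

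## 2. Preliminaries

**Notation.** We identify the features $V_1,\dots,V_n$, $n\ge2$, with their indices in $[n]$. We write $A+j$ for $A\cup\{j\}$ and $A-j$ for $A\setminus\{j\}$. The unit vectors are $e_j$, the indicator vector of $A$ is $\mathbf 1_A$, and $J$ is the all-ones matrix.

**Structural Causal Models.** Let $G$ be an acyclic causal diagram over the features and a childless target $Y$ (Pearl, 2000). A structural causal model (SCM) is *compatible* with $G$ if each mechanism uses only the parents given by $G$, and confounding occurs only where $G$ permits it. Each feature is discrete, with at least two values. We write $D$ for the set of parents of $Y$ and $H$ for the set of features that are ancestors of $Y$. All paths below are directed. Bidirected edges play no role in the results.

**Rooted Sets.** A set $A\subseteq[n]$ is *rooted* if each of its members has a path to $Y$ within $A\cup\{Y\}$. Its *boundary* $\partial A$ consists of those $j\notin A$ for which $A+j$ is rooted. These are the features outside $A$ with a child in $A\cup\{Y\}$.

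**Shapley Value.** A *game* is a real function $\nu$ on subsets of $[n]$ with $\nu(\emptyset)=0$. Given positive weights $\omega$, define

$$\phi^\omega(\nu):=\mathop{\arg\min}_{\phi:\ \sum_i\phi_i=\nu([n])}\ \sum_{\emptyset\ne S\subsetneq[n]}\omega(S)\Big(\nu(S)-\sum_{i\in S}\phi_i\Big)^2. \tag{1}$$

The objective is strictly convex, so the minimizer is unique and linear in $\nu$. We use one result of Charnes et al. (1988): for $\omega_0(S):=\binom{n-2}{|S|-1}^{-1}$, the vector $\phi^{\omega_0}(\nu)$ is the Shapley value (Shapley, 1953) of $\nu$, for every game $\nu$.

### 2.1. Problem Definition

Fix $G$ and a realization $\mathbf v$ of the features. Let $\mathfrak M(G)$ be the class of compatible SCMs with $Y$ bounded and $\mathsf E[Y]=0$. Each of them induces the game $\nu(S)=\mathsf E[Y\mid do(\mathbf v_S)]$. A *contribution measure on $G$* is a map $\phi:\mathfrak M(G)\to\mathbb R^n$. The *do*-Shapley $\phi^{do}$ assigns to each model the Shapley value of its game (Heskes et al., 2020; Jung et al., 2022). The task is to decide, from $G$, whether the axioms below allow any other measure.

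## 3. Axioms for Causal Contribution on a Given Graph

We retain three of the properties proposed by Jung et al. (2022).

**Axiom 1 (Admissibility).** A measure on $G$ is *admissible* if the following hold throughout $\mathfrak M(G)$.

1. **Perfect assignment:** $\sum_i\phi_i=\mathsf E[Y\mid do(\mathbf v)]$.
2. **Causal irrelevance:** If $Y$ has the same law under $do(\mathbf v_{S+i})$ and $do(\mathbf v_S)$ for all $S\not\ni i$, then $\phi_i=0$.
3. **Causal approximation:** $\phi$ solves (1) for some positive weights $\omega$. The weights may depend on $G$, $\mathbf v$ and the members of $S$ in any way, but not on the model.

The omitted property is **causal symmetry**. It requires $\phi_i=\phi_j$ whenever $Y$ has the same law under $do(\mathbf v_{S+i})$ and $do(\mathbf v_{S+j})$ for all $S$ avoiding $i$ and $j$.

**Remark 1.** *Jung et al. state the least-squares problem without the constraint in (1). An unconstrained minimizer with perfect assignment also solves (1), so our requirement is no stronger than theirs. The constrained form is the one in the theorem of Charnes et al., on which their existence proof rests. Their uniqueness proof also keeps the weights fixed across models, to obtain linearity.*

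If symmetry is kept, fixing the graph only calls for a different basis in Shapley's classical argument.

**Proposition 1 (Four axioms).** *On every graph, the do-Shapley is the only admissible measure with causal symmetry.*

Without symmetry, the answer depends on the graph.

**Definition 1 (Dominator).** A feature $i$ *dominates* $j\in H$ if $i\ne j$ and every path from $j$ to $Y$ contains $i$. The set of dominators of $j$ is $\mathrm{Dom}(j)$.

**Definition 2 (Wide graph).** A parent $c$ of $Y$ is *broad* if $|\mathrm{Pa}(Y)\cup\mathrm{Pa}(V_c)|\ge5$, that is, if $|\partial\{c\}|\ge4$. The graph is *wide* if $Y$ has a broad parent and, when $Y$ has exactly two parents, both are broad.

**Definition 3 (Funnel).** The graph is a *funnel* if at most two members of $H$ are undominated, or if $|D|=3$ and one member of $D$ dominates all of $H\setminus D$.

**Theorem 1 (Uniqueness without symmetry).** *Let $G$ be wide. The do-Shapley is the only admissible measure on $G$ if and only if $G$ is not a funnel and no feature has two or more dominators. The "only if" direction holds for every graph with $|H|\ge3$.*

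The criterion can be checked in $O(n^3)$ time, since the dominators are found by deleting each feature in turn and searching backward from $Y$. It simplifies when the target has several direct causes.

**Corollary 1 (Four or more parents).** *Let $G$ be any graph with $|D|\ge4$. The do-Shapley is the only admissible measure if and only if $|H|\ge5$ and no feature has two or more dominators.*

We can also describe the alternatives. A *transfer* is an array $\lambda=(\lambda_{ij})$, indexed by $j\in H$ and $i\in\mathrm{Dom}(j)$, with $\sum_i\lambda_{ij}=0$ for each $j$. It defines the measure

$$\phi_i=\phi^{do}_i+\sum_{j:\ i\in\mathrm{Dom}(j)}\lambda_{ij}\,\phi^{do}_j. \tag{2}$$

**Theorem 2 (Form of admissible measures).**

1. *If $G$ is wide and not a funnel, every admissible measure has the form (2) for a unique transfer.*
2. *On every graph, (2) is admissible for all sufficiently small transfers, and distinct transfers give distinct measures.*

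*Hence, on a wide graph that is not a funnel, the set of admissible measures has dimension*

$$\sum_{j\in H}\max\{|\mathrm{Dom}(j)|-1,\,0\}.$$

**Remark 2 (The weights are not determined).** *Take $L\ge2$ layers of four features. Join each layer completely to the next, and the last layer to $Y$. Corollary 1 gives uniqueness. Yet by Lemma 1 below, the games on this graph span only $\sum_{k=1}^L15^k$ dimensions, while there are $16^L-2$ weights. Admissible weights need not be proportional to $\omega_0$ (Appendix C).*

**Remark 3 (Scope).** *In Def. 2, five cannot be replaced by four, and the clause on two parents cannot be dropped (Appendix C). We do not classify the non-wide graphs in which $Y$ has two or three parents. Proposition 1, Theorem 2(2) and the necessity part of Theorem 1 still apply to them.*

### 3.1. Relation with Other Work

| | Axioms imposed on | Symmetry assumed | Conclusion |
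|---|---|---|---|
| Jung et al. (2022) | models across graphs | yes | uniqueness |
| Proposition 1 | any one graph | yes | uniqueness |
| Theorem 1 | one wide graph | no | exact criterion for uniqueness |
| Theorem 2 | one wide non-funnel | no | form of all solutions |

Table 1: Characterizations of the *do*-Shapley.

**do-Shapley.** Parafita et al. (2025) and Witter et al. (2026) group interventions that necessarily have equal effects. Their results concern estimation, computation and identification. Our rooted sets are the complements of the closed sets of Witter et al., and the first step in the proof of Lemma 1 is their grouping.

**Least-Squares Values.** Charnes et al. (1988) and Ruiz et al. (1998) study weights that depend on coalition size, which builds symmetry in. Lundberg & Lee (2017) use $\omega_0$, up to scale, for feature attribution. Faigle & Grabisch (2016) allow general weights and derive formulas when the associated Gram matrix is permutation invariant. We assume no such invariance.

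**Asymmetric Values.** Linearity, efficiency and the null-player property allow the weighted Shapley values (Kalai & Samet, 1987) and all random-order values (Weber, 1988). Thus Theorem 1 needs more from causal approximation than linearity, which is the only consequence of it used in the uniqueness proof of Jung et al.

**Restricted Cooperation.** Rooted sets form an antimatroid. Values on related structures have been characterized using fairness axioms (van den Brink, 1997; Algaba et al., 2003), and expansions over feasible sets, as in Lemma 1, are standard there. Dominators are a classical notion for flow graphs (Lengauer & Tarjan, 1979).

## 4. Structure of Admissible Measures

This section states the steps behind Theorems 1 and 2. For $T\subseteq[n]$, let $x_T(S):=\mathbb 1[S\cap T=\emptyset]$, $x_i:=x_{\{i\}}$ and $g_T:=1-x_T$. For $T\ne\emptyset$, the Shapley value of $g_T$ is $\mathbf 1_T/|T|$.

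**Lemma 1 (Games on $G$).** *Every game induced by $\mathfrak M(G)$ is a linear combination of the $g_A$ with $A$ nonempty and rooted. Each such $g_A$ is induced by a model in which the features outside $A$ are causally irrelevant and those in $A$ are causally symmetric. Moreover, $\phi^\omega$ is admissible if and only if $\phi^\omega(g_A)$ is supported in $A$ for all these $A$.*

We express this condition geometrically. Let $K$ be the Gram matrix of linearly independent vectors $x_1,\dots,x_n$. For $A\ne\emptyset$, let $q_A$ be the point of least norm in the affine hull of $\{x_i\}_{i\in A}$. Write $q_A=\sum_ip^A_ix_i$, so that $p^A$ is supported in $A$ and sums to one. For $j\notin A$, put

$$s(A,j):=\langle q_A,x_i-x_j\rangle\quad(\text{any }i\in A),\qquad \rho(A,j):=p^{A+j}_j .$$

We call $\rho(A,j)$ the *share* of $j$ on joining $A$. Replacing $K$ by a positive definite $\alpha K+\beta J$, with $\alpha>0$, preserves every $p^A$ and multiplies $s$ by $\alpha$. Also, $p^A$ is uniform on $A$ exactly when the submatrix $K_{AA}$ has equal row sums.

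Given $\omega$, we apply these definitions to the functions $x_i$, with $\langle f,g\rangle:=\sum_{\emptyset\ne S\subsetneq[n]}\omega(S)f(S)g(S)$. These functions are independent because $x_i([n]-j)=\mathbb 1[i=j]$. Put $m(T):=\langle x_T,1\rangle$, so that $K_{ij}=m(\{i,j\})$.

**Lemma 2 (Normal equations).** *The measure $\phi^\omega$ is admissible if and only if*

$$m(A)-m(A+j)=s(A,j)\quad\text{for all nonempty rooted }A\text{ and all }j\notin A. \tag{3}$$

*In that case, $\phi^\omega(g_A)=p^A$ for these $A$.*

Say that $K$ has *equal shares* if $\rho(A,j)=\rho(A,k)$ whenever $A$ is nonempty and rooted and $j,k\in\partial A$.

**Lemma 3 (Equal shares).**

1. *If $\phi^\omega$ is admissible, its Gram matrix has equal shares, and these shares are positive.*
2. *If a symmetric matrix $K$ has equal shares and is sufficiently close to $I$, some admissible measure sends $g_A$ to the vector $p^A$ computed from $K$, for every nonempty rooted $A$.*

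For the rest of this section, fix an admissible $\phi^\omega$. For a nonempty rooted $A\ne H$, let $\rho(A)$ be the common share of the members of $\partial A$.

**Lemma 4 (Three-feature identity).** *Let $A$ be nonempty and rooted, and let $j,k,l\in\partial A$ be distinct. Put $z_i:=2\rho(A+i)/\rho(A)-1$ for $i\in\partial A$. Then $0<z_i<1$, and*

$$\frac{2\rho(A+k+l)}{\rho(A)}-1=z_kz_l\,\theta,\qquad \theta:=\frac{z_j+z_k+z_l-1}{z_jz_k+z_jz_l+z_kz_l-z_jz_kz_l}. \tag{4}$$

*Consequently:*

- *(a) If $|\partial A|\ge4$, then $\rho(A+i)$ is the same for all $i\in\partial A$.*
- *(b) If $\rho(A+j)=\rho(A+k)$, then $\rho(A+l+j)=\rho(A+l+k)$.*
- *(c) Suppose $z_k=z_l$. Then $1/\rho(A)$, $1/\rho(A+k)$, $1/\rho(A+k+l)$ form an arithmetic progression if and only if $z_j=z_k$.*

Part (a) produces a local symmetry. The next lemma carries it through the graph, including regions where the boundary is small.

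**Lemma 5 (Propagation).** *If $c$ is a broad parent of $Y$, then $1/\rho(A)$ is an affine function of $|A|$ on the rooted sets $A\ne H$ containing $c$.*

**Lemma 6 (Increments).** *Suppose $1/\rho(A)=\sigma_{|A|}$ for all nonempty rooted $A\ne H$, where $\sigma_a:=2+\kappa(a-1)$. Put $Q_A:=\sigma_{|A|-1}\,p^A$. For each $j$, the vector $Q_{A+j}-Q_A$ is the same for all nonempty rooted $A$ with $j\in\partial A$. Its $j$th coordinate is $1$, and its coordinates sum to $\kappa$.*

**Lemma 7 (Calibration).** *If $G$ is wide and not a funnel, then $\rho(A)=1/(|A|+1)$ for all nonempty rooted $A\ne H$.*

## 5. Conclusion

We determined the wide graphs on which perfect assignment, causal irrelevance and causal approximation characterize the *do*-Shapley (Thm. 1). On wide graphs other than funnels, the only possible deviations are transfers among the dominators of a common feature (Thm. 2). On graphs meeting the criterion, anyone who prefers an asymmetric measure must give up one of the other three axioms as well. The classification of non-wide graphs with two or three direct causes remains open.

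# Appendix

## A. Fundamentals of Rooted Sets

We use three standard facts.

**(R1)** Unions of rooted sets are rooted. If $A\subsetneq B$ are rooted, then $\partial A$ meets $B$: follow a path within $B$ from a member of $B\setminus A$ to $Y$, and take its last feature outside $A$. Hence $B\setminus A$ has a *valid ordering*, meaning one in which every prefix, added to $A$, gives a rooted set.

**(R2)** Any two valid orderings of $B\setminus A$ are linked by adjacent swaps through valid orderings. Indeed, suppose they agree until the set $A'$ is reached, and the second continues with $j$. In the first, move $j$ forward one place at a time until it follows $A'$. Each new intermediate set is the union of an old one with $A'+j$, so it is rooted. Now repeat. Each swap changes just one intermediate set, from $C+k$ to $C+j$ with $j,k\in\partial C$.

**(R3)** For $j\in H$, the intersection of all rooted $A$ with $j\in\partial A$ is $\mathrm{Dom}(j)$. Indeed, each such $A$ contains the interior of a path from $j$ to $Y$, and each such interior is itself such a set.

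## B. Proofs

### B.1. Proofs from Section 4

**Proof of Lemma 1.** Let $A(S)$ be the largest rooted set disjoint from $S$. By maximality, every parent of a vertex in $A(S)\cup\{Y\}$ lies in $A(S)\cup S$. Thus $Y$ is the same function of the exogenous variables under $do(\mathbf v_S)$ as under $do(\mathbf v_{[n]\setminus A(S)})$. So $\nu(S)$ depends only on $A(S)$.

Möbius inversion over the rooted sets gives coefficients $b_A$ with

$$\nu(S)=\sum_{A\text{ rooted},\ A\subseteq A(S)}b_A=\sum_{A\text{ rooted}}b_A\,x_A(S).$$

Since $\sum_Ab_A=\nu(\emptyset)=0$ and $g_\emptyset=0$, we get $\nu=-\sum_{A\ne\emptyset}b_Ag_A$.

To realize $g_A$, label the value $v_j$ by $1$ and some other value by $0$. Let the $U_j$ be independent fair bits. Set $V_j=U_j$ for $j\notin A$, and

$$V_j=U_j\vee\bigvee_{k\in\mathrm{Pa}(V_j)\cap A}V_k\quad(j\in A),\qquad Y=1-2^{|A|}\prod_{k\in D\cap A}(1-V_k).$$

If $S$ meets $A$, then $Y=1$ under $do(\mathbf v_S)$, because $A$ is rooted. Otherwise, the product equals $1$ exactly when $U_j=0$ for all $j\in A$, so $Y$ has mean zero. The game is therefore $g_A$. The law of $Y$ depends only on whether $S$ meets $A$, which gives the claimed irrelevance and symmetry. In particular, the support condition is necessary for admissibility.

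Conversely, assume the support condition. Let $j$ be irrelevant in a model with game $\nu=\sum_Ac_Ag_A$. For all $S\not\ni j$,

$$0=\nu(S+j)-\nu(S)=\sum_{A\ni j}c_A\,x_{A-j}(S).$$

Distinct multilinear monomials are linearly independent on the Boolean cube, so $c_A=0$ whenever $j\in A$. Linearity now gives $\phi^\omega_j(\nu)=0$. □

**Proof of Lemma 2.** If $p$ sums to one, its residual in (1) for the game $g_A$ is $\sum_ip_ix_i-x_A$. The vector $p$ is optimal exactly when this residual is orthogonal to every $x_i-x_j$. It suffices to take $i\in A$.

Suppose $p$ is supported in $A$. For $i,j\in A$, the product $x_A(x_i-x_j)$ vanishes pointwise, so these conditions say that $p=p^A$. For $i\in A$ and $j\notin A$, we have $\langle x_A,x_i-x_j\rangle=m(A)-m(A+j)$, so the remaining conditions are (3). Lemma 1 completes the proof. □

**Projection identities.** The following hold for every positive definite $K$. Fix $A\ne\emptyset$. For $j\notin A$, let $y_j$ be the component of $x_j-q_A$ orthogonal to all $x_i-x_{i'}$ with $i,i'\in A$. Put $\Gamma^A_{jk}:=\langle y_j,y_k\rangle$. The $y_j$ are linearly independent, and $\langle q_A,y_j\rangle=-s(A,j)$.

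Let $B$ be disjoint from $A$. A point in the affine hull for $A\cup B$ is a point in the hull for $A$ plus $\sum_{k\in B}p_ky_k$, where $p_k$ is its coefficient on $x_k$. Minimizing the norm gives

$$q_{A\cup B}=q_A+\sum_{k\in B}p^{A\cup B}_ky_k,\qquad \sum_{k\in B}\Gamma^A_{jk}\,p^{A\cup B}_k=s(A,j)\quad(j\in B). \tag{5}$$

Take $B=\{j\}$, and pair the first equation with $x_i-x_k$ for $i\in A$ and $k\notin A+j$. This yields

$$s(A,j)=\rho(A,j)\,\Gamma^A_{jj},\qquad s(A,k)-s(A+j,k)=\rho(A,j)\,\Gamma^A_{jk}. \tag{6}$$

**Proof of Lemma 3.** (1) By (3), $s(A,j)$ is the total weight of the sets that avoid $A$ and contain $j$. This is positive, so $\rho(A,j)>0$ by (6).

For distinct $j,k\in\partial A$, apply (3) at $A$ and at $A+j$. With (6), this gives

$$\rho(A,j)\,\Gamma^A_{jk}=m(A)-m(A+k)-m(A+j)+m(A+j+k)=\sum_{\substack{S\cap A=\emptyset\\ j,k\in S}}\omega(S).$$

The right side is positive and symmetric in $j,k$. Hence $\rho(A,j)=\rho(A,k)$, and also

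$$\Gamma^A_{jk}>0\qquad(j,k\in\partial A). \tag{7}$$

(2) Let $m^0$ be the function $m$ for the weights $\omega_0$. Their Gram matrix is permutation invariant, so it equals $\alpha I+\beta J$ with $\alpha>0$ and $\beta\ge0$. Put $\hat K:=\alpha K+\beta J$, and compute $s$ from $\hat K$. Define $\hat m$ on nonempty sets by these rules:

- $\hat m(\{i,j\}):=\hat K_{ij}$, including the case $i=j$.
- $\hat m(A+j):=\hat m(A)-s(A,j)$ for nonempty rooted $A$ and $j\notin A$.
- $\hat m(T):=m^0(T)$ for every other $T$.

We check that the rules are consistent. The first two agree on pairs, since $s(\{i\},j)=\hat K_{ii}-\hat K_{ij}$. A non-rooted set has at most one representation $A+j$ with $A$ rooted, since two would make it a union of rooted sets. For a rooted set, each valid ordering yields a value, and by (R2) it suffices to compare orderings that differ by one swap. A swap of the first two elements changes nothing, by the case of pairs. A later swap changes nothing because (6) and equal shares give

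$$s(A,j)+s(A+j,k)=s(A,k)+s(A+k,j).$$

By Möbius inversion, there are unique real numbers $\omega(S)$, $S\subsetneq[n]$, such that $\sum_{S\cap T=\emptyset}\omega(S)=\hat m(T)$ for all $T\ne\emptyset$. They depend continuously on $K$. When $K=I$, we have $\hat m=m^0$, because the *do*-Shapley is admissible and so satisfies (3). In that case $\omega(S)=\omega_0(S)$ for $S\ne\emptyset$. Hence these weights are positive for $K$ near $I$.

Finally, discard $\omega(\emptyset)$. The remaining weights have $m=\hat m-\omega(\emptyset)$ and Gram matrix $\hat K-\omega(\emptyset)J$. These shifts change neither side of (3) and preserve every $p^A$. Lemma 2 applies. □

**Proof of Lemma 4.** Write $\Gamma:=\Gamma^A$ and $R_i:=\rho(A+i)/\rho(A)=(1+z_i)/2>0$. Apply (5) with $B=\{j,k\}$, using $p^{A+j+k}_j=\rho(A+k)$ and (6). We obtain $\Gamma_{jj}R_k+\Gamma_{jk}R_j=\Gamma_{jj}$, that is,

$$\Gamma_{jk}/\Gamma_{jj}=(1-R_k)/R_j. \tag{8}$$

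By (7), $R_k<1$, so $z_k<1$. Projecting out $y_l$ and using (8) gives

$$\Gamma^{A+l}_{jk}=\Gamma_{jk}-\Gamma_{jl}\Gamma_{lk}/\Gamma_{ll}=\Gamma_{jk}\,z_l/R_l .$$

By (7) at $A$ and $A+l$, we get $z_l>0$. The labels were arbitrary, so every $z_i$ lies in $(0,1)$. In particular, the denominator of $\theta$ is positive.

Now take $B=\{j,k,l\}$. For $i\in B$, put $t_i:=\rho((A\cup B)-i)/\rho(A)$, and put $\tau:=\sum_{i\in B}(1-R_i)t_i$. By (6) and (8), row $i$ of the system (5) reads $z_it_i+\tau=R_i$. Equivalently, $2t_i-1=\gamma/z_i$, where $\gamma:=1-2\tau$. Substituting into the definition of $\tau$ gives

$$2(1-\gamma)=\sum_{i\in B}(1-z_i)(1+\gamma/z_i).$$

Thus $\gamma\big(\sum_i1/z_i-1\big)=\sum_iz_i-1$, so $\gamma=z_jz_kz_l\,\theta$. This proves (4).

The derivative of $\theta$ with respect to $z_j$ is

$$\frac{(z_k+z_l)(1-z_k)(1-z_l)}{(z_jz_k+z_jz_l+z_kz_l-z_jz_kz_l)^2}>0,$$

so the right side of (4) is strictly increasing in $z_j$ on $(0,1)$.

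For (a), take distinct $j,j'\in\partial A$ and two further members $k,l$. The left side of (4) is the same for the triples $(j,k,l)$ and $(j',k,l)$, so $z_j=z_{j'}$.

Part (b) follows from (4), because $\theta$ is symmetric in its three arguments.

For (c), suppose first that $z_j=z_k=z_l=z$. By (4), the three reciprocals are proportional to $1$, $2/(1+z)$ and $(3-z)/(1+z)$, which form an arithmetic progression. Any other value of $z_j$ changes the third term alone, by strict monotonicity. □

**Proof of Lemma 5.** Let $W:=\partial\{c\}$, so $|W|\ge4$.

*Step 1: $\rho(A+j)=\rho(A+k)$ for every rooted $A\ni c$ and distinct $j,k\in\partial A$.* For each $i\in\{j,k\}\setminus W$, choose a path from $i$ to $Y$ with interior in $A$. This path meets $W$, because the vertex preceding its first visit to $\{c,Y\}$ lies in $W$. Keep the vertices after $i$, up to and including the first one in $W$. Let $A_0\subseteq A$ consist of $c$ and all the vertices kept.

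The set $A_0$ is rooted and contains at most $|\{j,k\}\setminus W|$ members of $W$. Its boundary contains the disjoint sets $W\setminus A_0$ and $\{j,k\}\setminus W$. Therefore $j,k\in\partial A_0$ and $|\partial A_0|\ge4$. Lemma 4(a) gives $\rho(A_0+j)=\rho(A_0+k)$. Now add the members of $A\setminus A_0$ in a valid order, applying Lemma 4(b) at each step.

*Step 2: $\rho(A)$ depends only on $|A|$ when $c\in A$.* Every rooted $A\ni c$ occurs along some valid ordering from $\{c\}$ to $H$. By (R2) and Step 1, all these orderings give the same sequence of shares.

*Step 3: the reciprocals are affine.* Let each member of $H\setminus(W+c)$ choose a child in $H$. Such a child exists and is not $c$. Following these choices splits $H-c$ into trees whose roots are the members of $W$. Delete one leaf from each of three trees, counting a one-vertex tree as a leaf. This leaves a rooted set $B\ni c$ of size $|H|-3$.

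Every rooted $A$ with $c\in A\subseteq B$ has a boundary member in each of these three trees: walk from the deleted leaf to the root and take the last vertex outside $A$. By (R1), such sets $A$ exist in every size $1,\dots,|H|-3$. Step 2 and Lemma 4(c) show that all second differences of the reciprocal shares vanish. □

**Proof of Lemma 6.** Let $A$ be rooted, with $|A|=a\ge1$, and let $j,k\in\partial A$ be distinct. By (5),

$$\sigma_{a+1}(q_{A+j+k}-q_A)=y_j+y_k=\sigma_a(q_{A+j}+q_{A+k}-2q_A).$$

Since $2\sigma_a-\sigma_{a+1}=\sigma_{a-1}$ and the $x_i$ are independent, we obtain

$$Q_{A+k+j}-Q_{A+k}=Q_{A+j}-Q_A .$$

Any two nonempty rooted sets with $j$ in their boundaries can each be enlarged to their union, one element at a time. So they give the same increment. Its $j$th coordinate is $\sigma_a\rho(A)=1$, and its sum is $\sigma_a-\sigma_{a-1}=\kappa$. □

**Proof of Lemma 7.** A graph with $|D|=1$ is a funnel, so $|D|\ge2$. Since $p^B$ sums to one,

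$$\sum_{j\in B}\rho(B-j)=1\qquad(B\subseteq D,\ |B|\ge2). \tag{9}$$

*Case $|D|=2$.* Both parents are broad, so Lemma 5 gives two affine functions. They agree on the rooted supersets of $D$ of sizes $2$ and $3$, which are proper subsets of $H$ since $|H|\ge5$. Hence the two functions coincide. Every nonempty rooted set contains a parent, and (9) gives $\rho=1/2$ on singletons. Thus Lemma 6 applies for some $\kappa$.

As $G$ is not a funnel, some $u\in H\setminus D$ is undominated. Every rooted $A$ with $u\in\partial A$ is nonempty, and the common increment $Q_{A+u}-Q_A$ is supported in $A+u$. By (R3), it is supported in $\{u\}$. Its sum $\kappa$ therefore equals its $u$th coordinate, which is $1$. This proves the claim in this case.

*Case $|D|\ge3$.* Let $1$ be a broad parent. Applying (9) to all pairs gives $\rho(\{c\})=1/2$ for every $c\in D$. By Lemma 5, there is a $\kappa$ with

$$1/\rho(A)=2+\kappa(|A|-1)\qquad(1\in A\ne H).$$

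Positivity at size three gives $\kappa>-1$. Applying (9) to $\{1,j,k\}$ gives $\rho(\{j,k\})=\kappa/(2+\kappa)$ for distinct $j,k\in D-1$.

We show that $\kappa=1$. If $|D|\ge4$, apply (9) to three members of $D-1$. This gives $3\kappa=2+\kappa$.

Suppose instead that $D=\{1,2,3\}$. Since $G$ is not a funnel, some member of $H\setminus D$ has a path to $Y$ avoiding $1$. After relabeling, some $w\notin D$ therefore has child $2$. Apply Lemma 4 to $A=\{2\}$ and the features $1,3,w$. We have $\rho(\{1,2,3\})=\rho(\{1,2,w\})=1/(2+2\kappa)$, so

$$z_1=\frac{2-\kappa}{2+\kappa},\qquad z_3=\frac{3\kappa-2}{2+\kappa},\qquad z_1z_3\,\theta=z_1z_w\,\theta=\frac{1-\kappa}{1+\kappa}.$$

If $\kappa\ne1$, the last equations show that $z_w=z_3$ and that $\theta$ has the sign of $1-\kappa$. But the numerator of $\theta$ is then

$$z_1+2z_3-1=\frac{4(\kappa-1)}{2+\kappa},$$

and its denominator is positive. This is a contradiction, so $\kappa=1$.

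The claim now holds for sets containing $1$, for singletons, and for pairs of parents. We treat the remaining rooted sets $C\not\ni1$ by induction on $|C|$. Within each size, we treat first the sets containing at least two parents of $Y$.

Suppose $|C\cap D|\ge2$ and $|C|\ge3$. Let each member of $C\setminus D$ choose a child in $C$. This splits $C$ into trees with roots in $C\cap D$. Take leaves $j,k$ of two different trees, and put $A:=C-j-k$. Then $A$ is nonempty and rooted, and $1,j,k\in\partial A$. The claim is known for $A$, $A+1$, $A+j$ and $A+k$. Lemma 4(c) gives it for $C$.

Suppose $|C\cap D|=1$ and $|C|\ge2$. Write $C=A+w$ with $A$ nonempty and rooted, and choose $k\in D\setminus(C+1)$. The claim is known for $A$, $A+1$ and $A+1+k$. It is also known for $A+k$, which has size $|C|$ and contains two parents. Thus $z_1=z_k$, and the reciprocal shares at $A$, $A+1$, $A+1+k$ form an arithmetic progression. Lemma 4(c) gives $z_w=z_1$, which is the claim for $C$. □

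### B.2. Proofs from Section 3

**Proof of Proposition 1.** The *do*-Shapley solves (1) with weights $\omega_0$. It inherits causal irrelevance and causal symmetry from the null-player and symmetry properties of the Shapley value. Conversely, on the models of Lemma 1, a symmetric admissible measure must send $g_A$ to $\mathbf 1_A/|A|$. By linearity and Lemma 1, it equals $\phi^{do}$ throughout $\mathfrak M(G)$. □

**Proof of Theorem 2.** (1) By Lemma 7, Lemma 6 applies with $\kappa=1$, so $Q_A=|A|\,p^A$. Put $Q_\emptyset:=0$. For distinct parents $j,k$ of $Y$,

$$Q_{\{j,k\}}-Q_{\{k\}}=e_j=Q_{\{j\}}-Q_\emptyset .$$

Hence, for each $j\in H$, the increment $d_j:=Q_{A+j}-Q_A$ is the same for all rooted $A$ with $j\in\partial A$, including $A=\emptyset$. By (R3), it is supported in $\mathrm{Dom}(j)+j$. Its $j$th coordinate and its sum both equal $1$. Therefore

$$d_j=e_j+\sum_{i\in\mathrm{Dom}(j)}\lambda_{ij}e_i \tag{10}$$

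for a transfer $\lambda$. Summing along a valid ordering of $A$ gives $p^A=|A|^{-1}\sum_{j\in A}d_j$. By Lemma 2, this is (2) for the game $g_A$. Lemma 1 and linearity extend (2) to all of $\mathfrak M(G)$. Uniqueness of $\lambda$ follows from part (2).

(2) Given a small transfer, let $\Lambda$ have columns (10) for $j\in H$, and $e_j$ for $j\notin H$. Take vectors $x_i$ with Gram matrix $K:=(\Lambda\Lambda^{\top})^{-1}$, which is close to $I$. The vectors $\tilde x_j:=\sum_i\Lambda_{ij}x_i$ are orthonormal.

A rooted set $A$ contains the dominators of its members, and each column of $\Lambda$ sums to one. So $\{\tilde x_j\}_{j\in A}$ and $\{x_j\}_{j\in A}$ have the same affine hull. Its point of least norm is the average of the $\tilde x_j$, whence $p^A=\Lambda\mathbf 1_A/|A|$.

A feature $j\in\partial A$ dominates no member of $A$, so $\rho(A,j)=1/(|A|+1)$. Thus $K$ has equal shares. Lemma 3(2) gives an admissible measure that agrees with (2) on every $g_A$, and hence throughout $\mathfrak M(G)$.

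Finally, for any transfer, the measure (2) satisfies $|A|\,\phi(g_A)=\sum_{j\in A}d_j$. Taking differences recovers every $d_j$, and so the transfer. □

**Proof of Theorem 1.** A nonzero transfer exists exactly when some feature has at least two dominators. Theorem 2 therefore gives sufficiency, and also the necessity of the dominator condition on every graph.

It remains to show that uniqueness fails on every funnel with $|H|\ge3$. By Lemma 3(2), it suffices to find matrices $K$ arbitrarily close to $I$ that have equal shares, and for which some rooted $A$ has unequal row sums in $K_{AA}$. Parents of $Y$ are undominated, so there are three cases. In each, $\varepsilon\ne0$ is small, $K$ is symmetric, and unspecified entries agree with $I$.

*(i) $D=\{1\}$.* Put $K_{11}=1+\varepsilon$. Every nonempty rooted set contains $1$, and $K$ is invariant under permutations fixing $1$. Hence shares are equal. The row sums differ on any rooted pair.

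*(ii) $D=\{1,2,3\}$, and $1$ dominates all of $H\setminus D$.* Put $K_{1j}=\varepsilon$ for all $j\ne1$. At sets containing $1$, shares are equal by the same invariance. The other nonempty rooted sets are $\{2\}$, $\{3\}$ and $\{2,3\}$. At a singleton, all shares are $1/2$, because the diagonal of $K$ is constant. At $\{2,3\}$, the boundary is just $\{1\}$. The row sums on $D$ are $1+2\varepsilon$, $1+\varepsilon$ and $1+\varepsilon$.

*(iii) $D=\{1,2\}$, and every other member of $H$ is dominated.* Domination is transitive, so the topologically last dominator of a feature is undominated, and thus is $1$ or $2$. No feature is dominated by both, since a path can go directly to $Y$ from the first parent it meets. So $H\setminus D$ splits into sets $H_1$ and $H_2$, dominated by $1$ and $2$ respectively. Put $\mu:=\varepsilon/(1-\varepsilon)$ and

$$K_{12}=K_{1j}=K_{2k}=\varepsilon,\qquad K_{jk}=-\mu\varepsilon\qquad(j\in H_1,\ k\in H_2).$$

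For $k\in H_2$, let $\tilde x_k:=x_k+\mu(x_1-x_2)$. For $j\in H_1$ and $k,k'\in H_2$, the identity $\mu(1-\varepsilon)=\varepsilon$ gives

$$\langle\tilde x_k,x_1\rangle=\varepsilon,\qquad \langle\tilde x_k,x_2\rangle=\langle\tilde x_k,x_j\rangle=0,\qquad \langle\tilde x_k,\tilde x_{k'}\rangle=\mathbb 1[k=k'].$$

So after replacing each $x_k$ by $\tilde x_k$, the Gram matrix on $H$ is invariant under permutations fixing $1$.

Let $A\ni1$ be rooted and let $i\in\partial A$. If $A+i$ meets $H_2$, then $2\in A$. The replacement therefore preserves the affine hull for $A+i$, and alters only the coefficients of $x_1$ and $x_2$, both indexed in $A$. If $A+i$ misses $H_2$, nothing changes. In either case $\rho(A,i)$ is preserved, so shares are equal at $A$. Exchanging the roles of $1$ and $2$ covers the rooted sets containing $2$.

Since $|H|\ge3$, we may assume that some $j\in H_1$ has child $1$. The row sums on the rooted set $\{1,2,j\}$ are $1+2\varepsilon$, $1+\varepsilon$ and $1+\varepsilon$. □

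**Proof of Corollary 1.** A graph with $|D|\ge4$ is not a funnel. If $|H|\ge5$, then either $|D|\ge5$ or some feature outside $D$ has a child in $D$. In both cases $G$ is wide, and Theorem 1 applies.

Otherwise, $H=D=\{1,2,3,4\}$. Perturb $I$ by setting $K_{12}=K_{34}=\varepsilon$ symmetrically. Shares at singletons are $1/2$. On $H$, the matrix is invariant under all three double transpositions, so shares at pairs are equal. A triple has only one boundary member. The row sums on $\{1,2,3\}$ differ, so Lemma 3(2) gives a second admissible measure. □

## C. Details on Remarks 2 and 3

**Remark 2.** In the layered graph, a nonempty rooted set consists of a nonempty subset of each of the $k$ layers nearest to $Y$, for some $k$. This gives the stated count.

Let $T$ consist of three features from a layer not adjacent to $Y$. It has no nonempty rooted subset, so $\hat m(T)$ is set by the third rule in the proof of Lemma 3(2) and does not occur in (3). Take $K=I$ and perturb this single value slightly. The resulting weights are positive and admissible. They have the same Gram matrix as $\omega_0$ but a different value of $m(T)$, so they are not proportional to $\omega_0$.

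**Remark 3.** The four-feature graph in the proof of Corollary 1 is not a funnel and has no dominators, yet uniqueness fails. So five cannot be replaced by four in Def. 2.

For the clause on two parents, take $n\ge5$ and $D=\{1,2\}$, with further edges $3\to2$ and $j\to1$ for all $j\ge3$. Parent $1$ is broad, the features $1,2,3$ are undominated, and no feature has two dominators. The nonempty rooted sets avoiding $1$ are $\{2\}$ and $\{2,3\}$. The matrix from case (ii) in the proof of Theorem 1 therefore has equal shares here as well, and its row sums differ on the rooted set $\{1,2,3\}$. Hence uniqueness fails.
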